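\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\e}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\Cov}{\mathbf{Cov}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}

\title{A short proof of the mean width and random state estimates for $k$-extendibility}
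\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lancien established two results on the $k$-extendibility criterion on $\C^d\otimes\C^d$, for fixed $k$ and $d\to\infty$. The set of $k$-extendible states has mean width equivalent to $2/(\sqrt{k}\,d)$. A random state induced by an environment of dimension $cd^2$, with $c<(k-1)^2/4k$ fixed, is $k$-extendible with probability exponentially small in $d^2$. We give a short proof of both, which needs no Wick expansion, no counting of permutations and no limiting spectral distribution. The random matrices involved have uncorrelated blocks when they are cut along the subsystem that is not extended. Combined with the method of creation and annihilation operators, this gives one two-sided inequality, from which the upper and the lower bounds follow. The same proof determines the mean width for all $k=o(d/\ln d)$. For fixed $k$, a short complement covers unequal local dimensions that both tend to infinity.
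\end{abstract}

\maketitle

\section{Introduction}

Since separability of a bipartite quantum state is hard to test, one usually tests a weaker property. Doherty, Parrilo and Spedalieri \cite{DPS} proposed the following ones.

\begin{definition}
A state on $\A\otimes\B$ is $k$-extendible if it is the marginal on $\A\otimes\B_1$ of a state on $\A\otimes\B_1\otimes\cdots\otimes\B_k$ that is unchanged by permutations of the $k$ copies $\B_j$ of $\B$. We write $\mathcal{E}_k$ for the set of these states.
\end{definition}

The sets $\mathcal{E}_k$ decrease to the set of separable states. Lancien \cite{Lancien} measured in two ways how strong a fixed level of this hierarchy is when $\A=\B=\C^d$ and $d$ is large. Her first result \cite[Theorem 2.5]{Lancien} is that the mean width of $\mathcal{E}_k$ satisfies
\begin{equation}\label{eq:first}
w(\mathcal{E}_k)\underset{d\to\infty}{\sim}\frac{2}{\sqrt{k}\,d}.
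\end{equation}
Her second result \cite[Theorem 6.4]{Lancien} concerns a random state $\rho$ induced by an environment of dimension $(1-\e)\frac{(k-1)^2}{4k}d^2$. For fixed $k\geq2$ and $0<\e<1/2$, and for $d$ large enough,
\begin{equation}\label{eq:second}
\P(\rho\notin\mathcal{E}_k)\geq1-e^{-C\e^2d^2/k},
\end{equation}
where $C>0$ is universal.

Both results depend on the largest eigenvalue of $\sum_jM_{\A\B_j}$, where $M$ is a single GUE or Wishart matrix. In \cite{Lancien}, the moments of this sum are expanded over permutations. A cycle formula then identifies the leading terms, and the other terms are enumerated by their geodesic defect, once for each ensemble. We know of no other proof in the literature. Nechita and Park \cite{NP} have since treated such tensor embeddings in greater generality, but at the level of limiting moments, which do not bound the largest eigenvalue from above.

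Our proof starts from the observation that $\sum_jM_{\A\B_j}$, for $M$ in the GUE, is a $d\times d$ block matrix over $\A$ whose blocks are uncorrelated. All the dependence between the $k$ summands is inside the blocks, and only the second moment of one block will be needed. In the Wishart case, a rectangular square root of the sum has the same structure.

To use this, we let the random matrix act on polynomials in its entries, and split it into a creation part and an annihilation part. This way of bounding norms of Gaussian matrices is developed by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW}, and the upper bound it gives here is of a type that goes back to Haagerup and Thorbj\o rnsen \cite{HT}. We prove what we need directly. In the GUE case the creation part turns out to be nearly a multiple of an isometry, so the matching lower bound comes from the same inequality. The only tools we quote are textbook facts on scalar Gaussian variables.

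Section \ref{sec:block} contains this inequality and its two consequences. We obtain \eqref{eq:first} in Section \ref{sec:width} (Theorem \ref{th:width}) and \eqref{eq:second} in Section \ref{sec:random} (Theorem \ref{th:random}). Section \ref{sec:discussion} compares the argument with earlier work. Section \ref{sec:unbalanced}, which the rest does not depend on, deals with unequal dimensions.

\subsection*{Notation}
We write $|v|$ for the Euclidean norm of a vector and $\|M\|_q$ for the Schatten norms of a matrix. Until Section \ref{sec:unbalanced}, $\A=\B=\C^d$. Let $\widehat{\B}_j$ be the tensor product of all copies of $\B$ other than $\B_j$. For a basis vector $\ket{b}$ of $\B$, the isometry $\ket{b}_j:\widehat{\B}_j\to\B^{\otimes k}$ inserts $\ket{b}$ in position $j$, and $\bra{b}_j$ is its adjoint. For $M$ Hermitian on $\A\otimes\B$, we set
\[ h_k(M)=\sup_{\sigma\in\mathcal{E}_k}\tr(M\sigma),\qquad \widetilde{M}=\sum_{j=1}^kM_{\A\B_j}\otimes\Id_{\widehat{\B}_j}. \]
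The function $h_k$ is $1$-Lipschitz for $\|\cdot\|_2$, because $\|\sigma\|_2\leq1$ for every state $\sigma$.

\subsection*{Preliminary technical lemmas}
The first lemma is the reduction used in \cite{Lancien}. It is stated there with the operator norm, but for indefinite $M$ the largest eigenvalue is the right quantity.

\begin{lemma}\label{lem:support}
For every Hermitian $M$ on $\A\otimes\B$, we have $h_k(M)=\lmax(\widetilde{M})/k$.
\end{lemma}

\begin{proof}
If $\omega$ is a permutation-invariant state with marginal $\sigma$, then $\tr(\widetilde{M}\omega)=k\tr(M\sigma)$. Averaging an arbitrary state $\omega$ over permutations leaves $\tr(\widetilde{M}\omega)$ unchanged, so the supremum over invariant states is $\lmax(\widetilde{M})$.
\end{proof}

The second lemma is all that the two main theorems require about the interplay between the copies of $\B$.

\begin{lemma}\label{lem:insertion}
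For any vectors $v_j\in\widehat{\B}_j$, $1\leq j\leq k$,
\[ (d-k)\sum_j|v_j|^2\leq\sum_{b=1}^d\Big|\sum_j\ket{b}_jv_j\Big|^2\leq(d+k)\sum_j|v_j|^2. \]
\end{lemma}

\begin{proof}
The middle term is $\sum_{j,l}v_j^\dagger U_{jl}v_l$, where $U_{jl}=\sum_b\bra{b}_j\,\ket{b}_l$. We have $U_{jj}=d\,\Id$. For $j\neq l$, the map $U_{jl}$ moves the factor in position $j$ to position $l$, so it is unitary. Finally, $\sum_{j\neq l}|v_j||v_l|\leq k\sum_j|v_j|^2$.
\end{proof}

\section{Preliminaries on Gaussian block matrices}\label{sec:block}

\subsection{Standard facts}
Let $g=(g_a)$ be a standard Gaussian vector in $\R^r$. If $\varphi:\R^r\to\R$ is $L$-Lipschitz, $\chi$ is a real polynomial and $t\geq0$, then
\begin{equation}\label{eq:gauss}
\Var\varphi\leq L^2,\qquad \P(\varphi\leq\E\varphi-t)\leq e^{-t^2/2L^2},\qquad \Cov(\varphi,\chi)\leq L\E|\nabla\chi|.
\end{equation}
The first two are the Poincar\'e and concentration inequalities. The third is immediate from the classical identity $\Cov(\varphi,\chi)=\int_0^1\E\big[\nabla\varphi(g)\cdot\nabla\chi(\tau g+\sqrt{1-\tau^2}\,g')\big]\,\mathrm{d}\tau$, where $g'$ is an independent copy of $g$ (see \cite{BGH}).

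We equip vector-valued polynomials in $g$ with the inner product $\langle f,f'\rangle=\E[f^\dagger f']$, and write $\|\cdot\|$ and $*$ for the associated norm and adjoint. Integration by parts gives $\partial_a^*=g_a-\partial_a$, whence $\partial_a\partial_{a'}^*=\delta_{aa'}+\partial_{a'}^*\partial_a$. The Hermite basis splits the polynomials of degree at most $p$ into orthogonal levels $0,\ldots,p$. The operator $\partial_a^*$ maps level $q$ to level $q+1$, and $\sum_a\partial_a^*\partial_a$ acts on level $q$ as multiplication by $q$. In particular,
\begin{equation}\label{eq:number}
\sum_a\|\partial_af\|^2\leq p\|f\|^2\quad\text{if }\deg f\leq p.
\end{equation}
Multiplication by a Gaussian matrix $Z=\sum_ag_aZ_a$ thus splits into a creation part and an annihilation part:
\[ Z=Z^++Z^-,\qquad Z^+=\sum_aZ_a\partial_a^*,\qquad Z^-=\sum_aZ_a\partial_a,\qquad (Z^-)^*=(Z^\dagger)^+. \]

\subsection{A two-sided inequality}
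By an $m\times m'$ \emph{Gaussian block matrix} we mean a matrix
\[ Z=\sum_{x=1}^m\sum_{y=1}^{m'}\sum_\alpha z_{xy\alpha}\,\ketbra{x}{y}\otimes C_\alpha. \]
Here the $C_\alpha$ are finitely many deterministic matrices of the same, possibly rectangular, size. The $z_i$, for $i=(x,y,\alpha)$, are complex linear forms in $g$ which are orthonormal: $\E[\bar z_iz_{i'}]=\delta_{ii'}$. They need not be independent. We set
\[ Q=\sum_\alpha C_\alpha^\dagger C_\alpha,\qquad Q'=\sum_\alpha C_\alpha C_\alpha^\dagger, \]
and abbreviate $\Id\otimes Q$ to $Q$. The matrix $Z^\dagger$ is of the same kind, with $(m,Q)$ and $(m',Q')$ exchanged.

\begin{lemma}\label{lem:key}
For every $m\times m'$ Gaussian block matrix $Z$ and every polynomial $f$ of degree at most $p$,
\[ (m-p)\langle f,Qf\rangle\leq\|Z^+f\|^2\leq(m+p)\langle f,Qf\rangle. \]
\end{lemma}

\begin{proof}
For $i=(x,y,\alpha)$, write $z_i=\sum_ac_{ia}g_a$, and put $D_i=\sum_a\bar c_{ia}\partial_a$ and $T_i=\ketbra{x}{y}\otimes C_\alpha$. Then $Z^+=\sum_iT_iD_i^*$. The vectors $(c_{ia})_a$ are orthonormal, so $D_iD_{i'}^*=\delta_{ii'}+D_{i'}^*D_i$, and hence
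\[ \|Z^+f\|^2=\sum_i\|T_if\|^2+\sum_{i,i'}\langle T_iD_{i'}f,\,T_{i'}D_if\rangle. \]
The sum of $T_i^\dagger T_i$ over the indices of one block row $x$ is $Q$. So the first sum equals $m\langle f,Qf\rangle$. A term of the second sum vanishes unless $i$ and $i'$ are in the same block row, which we write $i\sim i'$. By Cauchy--Schwarz, the modulus of the second sum is therefore at most
\[ \sum_{i'}\sum_{i\sim i'}\|T_iD_{i'}f\|^2=\sum_{i'}\|D_{i'}Q^{1/2}f\|^2\leq\sum_a\|\partial_aQ^{1/2}f\|^2\leq p\langle f,Qf\rangle. \]
The last two steps are Bessel's inequality and \eqref{eq:number}.
\end{proof}

\subsection{Two consequences}

\begin{proposition}\label{prop:upper}
Let $Z$ be an $m\times m'$ Gaussian block matrix with $N$ rows in total. For every integer $p\geq1$,
\[ \E\|Z\|_\infty\leq N^{1/2p}\Big(\sqrt{(m+p)\|Q\|_\infty}+\sqrt{(m'+p)\|Q'\|_\infty}\Big). \]
\end{proposition}

\begin{proof}
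Call the two square roots $K$ and $K'$. By Lemma \ref{lem:key}, they bound the norms of $Z^+$ and $(Z^\dagger)^+$ on polynomials $f$ of degree at most $p$. For such $f$ we have $\|Z^-f\|^2=\langle(Z^\dagger)^+Z^-f,f\rangle\leq K'\|Z^-f\|\|f\|$, that is,
\begin{equation}\label{eq:minus}
\|Z^-f\|\leq K'\|f\|.
\end{equation}
Hence $\|Zf\|\leq(K+K')\|f\|$, and the same holds for $Z^\dagger$. Start from a constant unit vector $\xi$ and apply $Z^\dagger$ and $Z$ alternately, $p$ times in all. This gives $\E[\xi^\dagger(ZZ^\dagger)^p\xi]\leq(K+K')^{2p}$. Summing over an orthonormal basis, we get $\E\|Z\|_\infty^{2p}\leq N(K+K')^{2p}$, and Jensen's inequality concludes.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $Z$ be a Hermitian $m\times m$ Gaussian block matrix with $Q\geq\mu\,\Id$, $\mu>0$. Assume that $\lmax(Z)$ is an $L$-Lipschitz function of $g$. For every integer $1\leq p<m$,
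\[ \E\lmax(Z)\geq\frac{2p}{p+1}\sqrt{(m-p)\mu}-2L\sqrt{p}. \]
\end{proposition}

\begin{proof}
Let $e_0$ be a constant unit vector, and let $e_{q+1}=Z^+e_q/\|Z^+e_q\|$ for $q<p$. By Lemma \ref{lem:key}, each denominator is at least $\sqrt{(m-p)\mu}$. Since $e_q$ is in level $q$, the polynomial $f=(e_0+\cdots+e_p)/\sqrt{p+1}$ has norm $1$, and
\[ \E\big[\lmax(Z)\,|f|^2\big]\geq\langle f,Zf\rangle=2\,\mathrm{Re}\,\langle f,Z^+f\rangle=\frac{2}{p+1}\sum_{q=0}^{p-1}\|Z^+e_q\|\geq\frac{2p}{p+1}\sqrt{(m-p)\mu}. \]
The weight $\chi=|f|^2$ has mean $1$, and $\E|\nabla\chi|\leq2\|f\|\big(\sum_a\|\partial_af\|^2\big)^{1/2}\leq2\sqrt{p}$ by \eqref{eq:number}. By the covariance bound in \eqref{eq:gauss}, the left-hand side is thus at most $\E\lmax(Z)+2L\sqrt{p}$.
\end{proof}

\section{Mean width of the set of $k$-extendible states}\label{sec:width}

\subsection{Preliminaries}
The mean width $w(\mathcal{E}_k)$ is the average of $h_k$ over the Hilbert--Schmidt unit sphere of the space of Hermitian matrices on $\A\otimes\B$. Let $G$ be a standard Gaussian vector in this space, that is, a GUE matrix. Its norm and its direction are independent, so Lemma \ref{lem:support} gives
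\begin{equation}\label{eq:width}
w(\mathcal{E}_k)=\frac{\E\lmax(\widetilde{G})}{k\,\E\|G\|_2}.
\end{equation}
Moreover $\E\|G\|_2\sim d^2$, because $\E\|G\|_2^2=d^4$ and $\Var\|G\|_2\leq1$.

\subsection{An eigenvalue estimate}

\begin{proposition}\label{prop:gue}
For all integers $1\leq k,p<d$,
\[ \frac{2p}{p+1}\sqrt{k(d-k)(d-p)}-2k\sqrt{p}\;\leq\;\E\lmax(\widetilde{G})\;\leq\;2\,d^{(k+1)/2p}\sqrt{k(d+k)(d+p)}. \]
\end{proposition}

\begin{proof}
The $d^4$ entries of $G$ are orthonormal. This includes the pairs $G_{uv},G_{vu}$ with $u\neq v$, for which $\E[\overline{G_{uv}}\,G_{vu}]=\E[G_{vu}^2]=0$. Hence
\[ \widetilde{G}=\sum_{x,y,b,c}G_{xb,yc}\,\ketbra{x}{y}\otimes C_{bc},\qquad C_{bc}=\sum_j\ket{b}_j\bra{c}_j, \]
is a $d\times d$ Gaussian block matrix with $d^{k+1}$ rows. We have $Q'=Q$ since $C_{bc}^\dagger=C_{cb}$. Given $v\in\B^{\otimes k}$, apply Lemma \ref{lem:insertion} to $v_j=\bra{c}_jv$ and sum over $c$. This shows that
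\[ k(d-k)\,\Id\leq Q\leq k(d+k)\,\Id. \]
As $\lmax(\widetilde{G})=kh_k(G)$ is $k$-Lipschitz, Propositions \ref{prop:lower} and \ref{prop:upper} give the two bounds.
\end{proof}

\subsection{Conclusion}

\begin{theorem}\label{th:width}
Let $d\to\infty$, with $k\geq1$ fixed or, more generally, $k=o(d/\ln d)$. The set of $k$-extendible states on $\C^d\otimes\C^d$ satisfies
\[ w(\mathcal{E}_k)\sim\frac{2}{\sqrt{k}\,d}. \]
\end{theorem}

\begin{proof}
In the upper bound of Proposition \ref{prop:gue}, take $p=\lceil\sqrt{kd\ln d}\,\rceil$, so that $k\ln d=o(p)$ and $p=o(d)$. In the lower bound, let first $d$ and then $p$ tend to infinity. We get $\E\lmax(\widetilde{G})\sim2\sqrt{k}\,d$, which we insert in \eqref{eq:width}.
\end{proof}

\section{Non $k$-extendibility of random-induced states}\label{sec:random}

\subsection{Strategy}
Let $\rho$ be the marginal on $\A\otimes\B$ of a uniformly distributed pure state on $\A\otimes\B\otimes\C^s$. We can write $\rho=W/\tr W$, where $W=HH^\dagger$ and $H:\C^s\to\A\otimes\B$ has independent standard complex Gaussian entries. As in \cite{Lancien}, the state is used as its own witness. Set
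\[ \varphi(H)=\sqrt{\tr(W\rho)}=\frac{\|H\|_4^2}{\|H\|_2},\qquad \psi(H)=\sqrt{h_k(W)}=\sup_{\sigma\in\mathcal{E}_k}\|\sigma^{1/2}H\|_2. \]
If $\rho\in\mathcal{E}_k$, then $\varphi\leq\psi$. The square roots make both functions globally Lipschitz for $\|\cdot\|_2$. Clearly $\psi$ is $1$-Lipschitz. So are $\|\cdot\|_4$ and $\|\cdot\|_2$, and therefore
\[ |\nabla\varphi|\leq2\,\frac{\|H\|_4}{\|H\|_2}+\frac{\|H\|_4^2}{\|H\|_2^2}\leq3. \]
Since $\sqrt{2}H$ is a standard real Gaussian vector, \eqref{eq:gauss} yields
\begin{equation}\label{eq:tail}
\Var\varphi\leq\frac92,\qquad\text{and}\qquad\P(\rho\in\mathcal{E}_k)\leq e^{-t^2/16}\quad\text{whenever }0\leq t\leq\E\varphi-\E\psi.
\end{equation}

To estimate $\E\varphi$, put $n=d^2$. Then $\E\tr W=ns$, $\E(\tr W)^2=ns(ns+1)$ and $\E\tr(W^2)=ns(n+s)$. As $\tr W$ and $\rho$ are independent,
\[ \E\varphi^2=\E\tr W\cdot\E\tr(\rho^2)=ns\,\frac{n+s}{ns+1}\geq n+s-1. \]
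Together with the variance bound, this gives
\begin{equation}\label{eq:phi}
(\E\varphi)^2\geq n+s-6.
\end{equation}

\subsection{An operator-norm estimate}

\begin{proposition}\label{prop:wishart}
For fixed $k$ and $d\to\infty$, we have $\E\psi\leq\sqrt{s}+d/\sqrt{k}+o(d)$, uniformly in $1\leq s\leq kd^2$.
\end{proposition}

\begin{proof}
Define $C_b:\bigoplus_j\widehat{\B}_j\to\B^{\otimes k}$ by $C_b(v_1,\ldots,v_k)=\sum_j\ket{b}_jv_j$, and consider the $d\times s$ Gaussian block matrix
\begin{equation}\label{eq:Z}
Z=\sum_{x,y,b}H_{xb,y}\,\ketbra{x}{y}\otimes C_b.
\end{equation}
Since $C_bC_c^\dagger=\sum_j\ket{b}_j\bra{c}_j$, we have $ZZ^\dagger=\widetilde{W}$ and $Q'=k\,\Id$. Lemma \ref{lem:insertion} says that $Q\leq(d+k)\,\Id$. By Lemma \ref{lem:support} and Proposition \ref{prop:upper},
\[ \E\psi=\frac{\E\|Z\|_\infty}{\sqrt{k}}\leq d^{(k+1)/2p}\left(\sqrt{\frac{(d+p)(d+k)}{k}}+\sqrt{s+p}\right). \]
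Take $p=\lceil\sqrt{d}\,\rceil$.
\end{proof}

\subsection{Conclusion}

\begin{theorem}\label{th:random}
Let $k\geq2$, $0<\e<1$ and $c_k=(k-1)^2/4k$. There is $d_0=d_0(k,\e)$ such that, for all $d\geq d_0$ and $1\leq s\leq(1-\e)c_kd^2$, a random state $\rho$ on $\C^d\otimes\C^d$ induced by $\C^s$ satisfies
\[ \P(\rho\notin\mathcal{E}_k)\geq1-\exp\Big(-\frac{\e^2d^2}{784\,k}\Big). \]
\end{theorem}

\begin{proof}
Let $u(c)=\sqrt{c+1}-\sqrt{c}$. By \eqref{eq:phi} and Proposition \ref{prop:wishart}, uniformly in $s$,
\[ \E\varphi-\E\psi\geq\Big(u(s/d^2)-\frac{1}{\sqrt{k}}-o(1)\Big)d. \]
The function $u$ is decreasing and convex, and $u(c_k)=\frac{k+1}{2\sqrt{k}}-\frac{k-1}{2\sqrt{k}}=\frac{1}{\sqrt{k}}$. Hence
\[ u(s/d^2)-\frac{1}{\sqrt{k}}\geq\e c_k|u'(c_k)|=\frac{\e}{2\sqrt{k}}\,\frac{k-1}{k+1}\geq\frac{\e}{6\sqrt{k}}. \]
For $d$ large enough, \eqref{eq:tail} therefore applies with $t=\e d/(7\sqrt{k})$.
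\end{proof}

\begin{remark}
The requirement that $d$ be large is implicit in \cite{Lancien}, where the proof is also asymptotic. With an unspecified constant $C_{k,\e}>0$, the bound $1-e^{-C_{k,\e}d^2}$ extends to all $d\geq2$. Indeed, only finitely many pairs $(d,s)$ remain. For each of them, the support of the law of $\rho$ contains the entangled pure states, which lie outside the closed set $\mathcal{E}_k$.
\end{remark}

\section{Discussion and comparison with earlier arguments}\label{sec:discussion}

From \cite{Lancien} we have kept Lemma \ref{lem:support}, the passage to Gaussian matrices and the choice of witness. The two moment expansions, the cycle formula and the enumerations of non-geodesic pairings and permutations (Appendices A--D, F and G there) are replaced by Lemma \ref{lem:insertion} and Section \ref{sec:block}. Working with $\varphi-\psi$ also removes the need for a local version of L\'evy's lemma.

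For growing $k$, Theorems 9.1 and 9.2 of \cite{Lancien} give \eqref{eq:first} when $k=o\big(d^{2/7}/(\ln d)^{5/7}\big)$. The range $k=o(d/\ln d)$ of Theorem \ref{th:width} is optimal up to the logarithm. Indeed, $\mathcal{E}_k$ contains the separable states, whose mean width has order $d^{-3/2}$ \cite{AS}, so \eqref{eq:first} fails when $k/d\to\infty$.

Proposition \ref{prop:upper} has several close antecedents. For Ginibre matrices with matrix coefficients, such bounds are derived from the Wick formula in \cite{HT} and in \cite[Section 4]{Pisier}. A scalar analogue for independent entries is in \cite{BvH}. Our derivation follows the method of \cite{BKNPW}, which has its roots in the free Fock space estimate of Haagerup and Pisier \cite{HP}. In particular, the Cauchy--Schwarz step in Lemma \ref{lem:key} is that of \cite[Proposition 1.3]{BKNPW}. Performing it within each block row gains a factor $m$. With this gain, the upper bound in Theorem \ref{th:width} could also be deduced from \cite[Theorem 1.5]{BKNPW}. What we add to these works is the block structure of the extendibility problem, the two-sided form of Lemma \ref{lem:key}, and its use for the lower bound.

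The intrinsic freeness inequalities of \cite{BBvH} do not directly give \eqref{eq:first}. They require the covariance matrix of the entries of $\widetilde{G}$ to have norm much smaller than $\|\E\widetilde{G}^2\|_\infty\sim kd^2$. That norm is at least $kd^{k-1}$, which is too large for $k\geq3$.

\section{The unbalanced case}\label{sec:unbalanced}

Now let $\A=\C^{d_\A}$, $\B=\C^{d_\B}$ and $n=d_\A d_\B$. We recover \cite[Theorem 8.1]{Lancien} as well.

\begin{theorem}\label{th:unbalanced}
Fix $k$. When $\min(d_\A,d_\B)\to\infty$, we have $w(\mathcal{E}_k)\sim2/\sqrt{kn}$. Moreover, for $k\geq2$, $0<\e<1$ and $\min(d_\A,d_\B)$ large enough in terms of $k$ and $\e$, the conclusion of Theorem \ref{th:random} holds with $d^2$ replaced by $n$ throughout.
\end{theorem}

\begin{proof}
The lower bound on $\E\lmax(\widetilde{G})$ is obtained as before, with $m=d_\A$ and $\mu=k(d_\B-k)$. The estimates \eqref{eq:tail} and \eqref{eq:phi} are unchanged. The two upper bounds would need $\ln n\ll p\ll d_\A$, which is impossible if $d_\B$ is exponentially large in $d_\A$. We therefore refine the bound on $Z^+$.

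Let $(M,Z)$ be either $(G,\widetilde{G})$, or $H$ and the matrix \eqref{eq:Z}. Let $D_{xbt}$ be the derivative attached to the entry $M_{xb,t}$, as in the proof of Lemma \ref{lem:key}. For $f$ of degree at most $p$,
\[ Z^+f=\sum_ju_j,\qquad u_j=\sum_{x,b,t}\ket{x}\otimes\ket{b}_j\,D_{xbt}^*f_{jt}, \]
where $f_{jt}$ takes values in $\widehat{\B}_j$. In the first case $t=(y,c)$ and $f_{jt}=(\bra{y}\otimes\bra{c}_j)f$. In the second case the $f_{jt}$ are the components of $f$ in $\C^s\otimes\bigoplus_j\widehat{\B}_j$. Put $\nu_j^2=\sum_t\|f_{jt}\|^2$, so that $\sum_j\nu_j^2$ equals $k\|f\|^2$ and $\|f\|^2$ respectively.

Lemma \ref{lem:key}, applied to $M\otimes\Id$, gives $\|u_j\|^2\leq(n+p)\nu_j^2$. For $j\neq l$, insertion in position $l$ commutes with contraction in position $j$. The commutation relation then gives
\[ \langle u_j,u_l\rangle=d_\A\sum_t\langle f_{jt},U_{jl}f_{lt}\rangle+\sum_{x,t,t'}\langle R^l_{xt'}f_{jt},\,R^j_{xt}f_{lt'}\rangle,\qquad R^j_{xt}=\sum_b\bra{b}_jD_{xbt}, \]
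with $U_{jl}$ the unitary from the proof of Lemma \ref{lem:insertion}. The map $h\mapsto(R^j_{xt}h)_{x,t}$ is the annihilation part of $\sum_{x,b,t}\overline{M_{xb,t}}\,\ketbra{x,t}{b}\otimes\Id$, a Gaussian block matrix with $m'=d_\B$ and $Q'=\Id$. By \eqref{eq:minus}, its norm in degree at most $p$ is at most $\sqrt{d_\B+p}$. By Cauchy--Schwarz, $|\langle u_j,u_l\rangle|\leq(d_\A+d_\B+p)\nu_j\nu_l$, and so
\[ \|Z^+f\|^2\leq\big(n+k(d_\A+d_\B+p)\big)\sum_j\nu_j^2. \]

Take $p=\lceil\sqrt{n}\,\rceil$. The prefactor is then $(1+o(1))n$, and $N^{1/2p}\to1$ because $N\leq n^k$. The proof of Proposition \ref{prop:upper} uses only bounds $K,K'$ on $Z^+$ and $(Z^\dagger)^+$ in degree at most $p$. In the first case we can take $K=K'=(1+o(1))\sqrt{kn}$. In the second we can take $K=(1+o(1))\sqrt{n}$ and, as before, $K'=\sqrt{k(s+p)}$. Hence
\[ \E\lmax(\widetilde{G})\leq(2+o(1))\sqrt{kn},\qquad \E\psi\leq\sqrt{s}+\sqrt{n/k}+o(\sqrt{n})\quad\text{uniformly in }s\leq kn. \]
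The proofs of Theorems \ref{th:width} and \ref{th:random} now conclude in the same way.
\end{proof}

\begin{remark}
The assumption $d_\A\to\infty$ cannot be dropped. For $d_\A=1$ every state is $k$-extendible, so the mean width does not depend on $k$. In particular, the formula stated for fixed $d_\A$ in \cite[Theorem 8.2]{Lancien} does not hold in general.
\end{remark}

\end{document}
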